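\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MoN}{\textsc{MidOrNearest}}

\title{A Short Proof that Strategy Proof Facility Location\\
Cannot Approximate the Gini Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An impossibility theorem of Walsh says that strategy proof mechanisms for
locating facilities on an interval cannot approximate the Gini index of
utilities within any finite factor. We give one short argument that covers any
number of facilities and any larger number of agents. It applies both to
deterministic mechanisms and to randomized mechanisms judged by their expected
Gini index. Evenly spaced agents and the pigeonhole principle remove the need to
determine the optimal solutions. For deterministic mechanisms, we extend the
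theorem to geodesic spaces. On the interval, with at least two more agents than
facilities, we show that it survives the removal of all problems with optimum
zero. We also correct the approximation ratio reported for the \MoN\ mechanism.
\end{abstract}

\section{Introduction}

A planner who builds public facilities may want nobody to travel much farther
than anybody else. This wish invites manipulation. With two agents and one
facility, equal treatment puts the facility midway between the agents, so an
agent who exaggerates their separation draws it closer. \citet[Theorem~1]{walsh}
turns this observation into a general impossibility: however many facilities are
built, no strategy proof mechanism has a bounded approximation ratio for the
Gini index of utilities.

The published proof treats one facility and two agents. It finds the unique
optimal solution of two problems and compares them. The general case is left to
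a similar construction. With several facilities, however, optimality need not
fix the position of any facility. Take agents at $0.3$, $0.4$ and $0.6$.
Facilities at $0.35$ and $0.55$ treat them equally, and so do facilities at
$0.2$ and $0.5$. Must we then classify the optimal solutions before we can
exhibit a manipulation?

We show that we need not. If the agents are {\bf evenly spaced}, the distance
that they all travel is at least half the spacing, because two of their
locations share a facility. It is also at most half the spacing, because no
point is farther than that from an agent. This gives {\bf one argument for all
cases}, with no lemmas, no reduction to a single facility, and no separate
treatment of randomization. For one facility and two agents, our two problems
are mirror images of Walsh's. The simplification is in proving the whole theorem
with little more work than that smallest case.

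The complete proof is in Section~\ref{sec:main}. The three sections after it
give two extensions and a correction, none of which the proof needs.

\section{Facility Location}

There are $n$ agents and $k\ge 1$ facilities. A \emph{profile} lists the
locations $x_1,\dots,x_n\in[0,1]$ of the agents. A \emph{placement}
$Y=(y_1,\dots,y_k)\in[0,1]^k$ lists those of the facilities. We write
$d(x,Y)=\min_j|x-y_j|$. Agent $i$ travels $d_i=d(x_i,Y)$ and has utility
$u_i=1-d_i$. The Gini index of utilities is
\[
G_u=\frac{\sum_{i<j}|u_i-u_j|}{n\sum_i u_i},
\]
taken to be $0$ if every utility is $0$. A placement is \emph{equitable} iff
$d_1=\dots=d_n$, that is, iff $G_u=0$.

A \emph{mechanism} maps each reported profile to a lottery over placements. It
is \emph{deterministic} iff each lottery has a single outcome. It is
\emph{strategy proof} iff, whatever the others report, no false report lowers
the expected distance from an agent's true location to the nearest facility. We
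do not assume anonymity, unanimity or Pareto efficiency.

For given $n$ and $k$, a mechanism has a \emph{bounded approximation ratio} iff
there is a finite $\alpha$ such that, on every profile, the expected value of
$G_u$ is at most $\alpha$ times the optimal value. Since $G_u\ge0$, such a
mechanism returns an equitable placement with probability $1$ whenever one
exists.

\section{Minimizing the Gini Index}\label{sec:main}

If $n\le k$, building a facility at every report is strategy proof and
equitable. The impossibility holds in {\bf every other case}.

\begin{theorem}[Walsh]\label{thm:main}
Let $n>k\ge1$. No strategy proof mechanism for $n$ agents and $k$ facilities on
$[0,1]$, deterministic or randomized, has a bounded approximation ratio for
$G_u$.
\end{theorem}

\begin{proof}
Measure length in units of $1/(4k)$, so that the interval is $[0,4k]$. Let
agents $2,\dots,n$ occupy exactly the points $4,8,\dots,4k$, and let agent $1$
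report $t\in\{0,2\}$. An equitable placement exists: take $2,6,\dots,4k-2$ if
$t=0$, and $3,7,\dots,4k-1$ if $t=2$. With probability $1$, a mechanism with a
bounded ratio therefore leaves all reports at a common, possibly random,
distance $r$ from their nearest facilities. We have
\begin{equation}\label{eq:squeeze}
\frac{4-t}{2}\;\le\; r\;\le\; 2 .
\end{equation}
The lower bound holds because two of the $k+1$ reported points share a nearest
facility, and they are at least $4-t$ apart. The upper bound holds because every
point of the interval is within $2$ of a report.

Now let agent $1$ be at $2$. If she is sincere, she travels $r\ge1$. If she
reports $0$, then $r=2$, so the facility nearest to $0$ is at $2$ and she does
not travel at all. The mechanism is not strategy proof.
\end{proof}

The proof uses only that $G_u$ is non-negative and vanishes exactly on equitable
placements. It thus also applies to the Gini index of distances, the variance,
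and the maximum envy $\max_i d_i-\min_i d_i$.

For randomized mechanisms, it matters that we take the expected index, as Walsh
does. The index of the \emph{expected utilities} can be made zero, since the
strategy proof \textsc{Equal Cost} mechanism of \citet{ftconcave} gives all
agents the same expected distance.

\section{Beyond the Interval}

We used an endpoint of the interval to find a point where a facility is built
with probability $1$. For a deterministic mechanism, any of its facilities is
such a point, and the argument needs {\bf no coordinates}. Call a metric space
\emph{geodesic} iff any two points are joined by a path whose length is their
distance. Examples are circles, connected road networks and convex regions of
the plane. We scale the diameter to $1$ and keep the earlier definitions.

\begin{theorem}\label{thm:geo}
Let $n>k\ge1$. In a geodesic space of diameter $1$, no deterministic strategy
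proof mechanism has a bounded approximation ratio for $G_u$.
\end{theorem}

\begin{proof}
Any profile with exactly $k+1$ distinct locations has an equitable placement.
Indeed, let a closest pair of locations be $2r$ apart. Put one facility midway
between them, and one at distance $r$ from each of the other $k-1$ locations.
Each facility is at distance $r$ from some location, and hence at least $r$ from
all of them. So every agent travels $r$.

On all such profiles, a mechanism with a bounded ratio makes the agents travel a
common distance. This distance is positive, as $k$ facilities cannot occupy
$k+1$ points. Take such a profile in which agent $1$ is alone at her location.
The mechanism builds a facility at some point $y$, where there is no agent. Move
agent $1$ to $y$. There are still $k+1$ distinct locations, so she travels a
positive distance. By reporting her old location, she would travel none.
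\end{proof}

\section{Problems with a Positive Optimum}

Is the impossibility merely the result of dividing by zero? We return to the
interval, where the two observations behind \eqref{eq:squeeze} also give {\bf an
additive bound}. This answers the question when $n\ge k+2$.

\begin{theorem}\label{thm:add}
Let $n>k\ge1$, and consider any strategy proof mechanism on $[0,1]$,
deterministic or randomized. On some profile with optimal Gini index $0$, its
expected Gini index is at least $(n-1)/(8kn^2)$. If $n\ge k+2$, its
approximation ratio is unbounded even over the profiles whose optimal Gini index
is positive.
\end{theorem}

\begin{proof}
We again use units of $1/(4k)$. Put agents $2,\dots,k+1$ at $4,8,\dots,4k$, and
fix any further agents anywhere. When agent $1$ reports $t\in\{0,2\}$, let $Y_t$
be the placement returned, and let $e_t=\max_i d_i-\min_i d_i$ be computed from
the reports. The reasons given for \eqref{eq:squeeze} show that
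$\max_i d_i\ge(4-t)/2$ and $\min_i d_i\le2$. As $Y_0$ has a facility at the
point $d(0,Y_0)$, it follows that
\[
d(2,Y_2)\ge 1-e_2
\qquad\text{and}\qquad
d(2,Y_0)\le|d(0,Y_0)-2|\le e_0 .
\]
Strategy proofness gives $1-\E[e_2]\le\E[e_0]$, so $\E[e_t]\ge1/2$ for some $t$.
The largest and smallest utilities differ by $e_t/(4k)$. Fix two agents with
these utilities. The pairs containing at least one of them contribute
$(n-1)e_t/(4k)$ to the numerator of $G_u$, and the denominator is at most $n^2$.
Hence
\begin{equation}\label{eq:add}
\E[G_u]\ge\frac{n-1}{8kn^2}\qquad\text{for $t=0$ or for $t=2$.}
\end{equation}
Putting any further agents at $4k$ proves the first claim.

If $n\ge k+2$, put them instead at $4k-\varepsilon$, where $0<\varepsilon<1$.
Neither profile now has an equitable placement. Such a placement would have a
common distance $r\ge1$, and so a facility at $4k-r$, which is only
$r-\varepsilon$ from the further agents. These agents always have positive
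utility, so $G_u$ is continuous on the compact set of placements. Both optima
are therefore positive. As $\varepsilon\to0$, both optima tend to $0$, by the
placements in the proof of Theorem~\ref{thm:main}. The bound \eqref{eq:add} does
not depend on $\varepsilon$, so the ratio is unbounded.
\end{proof}

\section{One Facility}

Walsh responds to the impossibility by maximizing the complemented index
$1-G_u$. The approximation ratio is then the worst case of the optimal value
divided by the value achieved. His best mechanism for one facility is \MoN,
which chooses the point of $[\min_i x_i,\max_i x_i]$ closest to $1/2$.
Theorem~4 of \citet{walsh} gives its ratio as $(n^2+n)/(n^2+1)$, and thus at
most $6/5$.

This statement {\bf needs a correction} when $n\ge4$. For example, with three
agents at $0$ and two at $1/2$, the mechanism achieves $1-G_u=29/35<5/6$, while
a facility at $1/4$ achieves $1$. Convexity gives the exact ratio.

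\begin{theorem}\label{thm:mon}
For $n$ agents and one facility on $[0,1]$, the approximation ratio of \MoN\ for
$1-G_u$ is
\[
\alpha_n=\max_{m\in\{0,\dots,n\}}\frac{n^2+nm}{n^2+m^2}.
\]
In particular, $\alpha_2=\alpha_3=\alpha_4=6/5$, $\alpha_5=35/29$, and
$\sup_n\alpha_n=(1+\sqrt2)/2$.
\end{theorem}

\begin{proof}
Either the facility is at $1/2$, or it lies in the same half of the interval as
all the agents. Thus $u\in[1/2,1]^n$. For each $c$, the part of this cube where
$G_u\le c$ is convex, because $\sum_{i<j}|u_i-u_j|-cn\sum_i u_i$ is a convex
function. So $G_u$ attains its maximum over the cube at a vertex. At a vertex
with $m$ utilities equal to $1$,
\[
1-G_u=1-\frac{m(n-m)}{n(n+m)}=\frac{n^2+m^2}{n^2+nm}.
\]
As the optimum is at most $1$, the ratio is at most $\alpha_n$. The terms $m=0$
and $m=n$ of the maximum equal $1$. Every other term is attained by putting $m$
agents at $1/2$ and the rest at $0$, since the mechanism then chooses $1/2$
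while $1/4$ is equitable. Finally, with $p=m/n$, the term is $(1+p)/(1+p^2)$. On
$[0,1]$ this has maximum $(1+\sqrt2)/2$, at $p=\sqrt2-1$.
\end{proof}

Walsh's formula is the term $m=1$. The term $m=2$ exceeds it exactly when
$n^2-3n-2>0$, that is, when $n\ge4$.

\section{Related Work}

\citet{pt} began the study of approximation by strategy proof mechanisms for
facility location, and \citet{survey} survey the area. Theorem~\ref{thm:main} is
due to \citet{walsh}, who also notes that it extends to randomized mechanisms.
The two profiles in his proof appear earlier in \citet[Theorem~1]{zlc}, who use
them for one facility and measures of envy between groups. Our proof keeps the
outline of these arguments: a zero optimum forces equal distances, and an
outermost agent then gains by exaggerating.

The \LaTeX\ source of Walsh's paper also contains an unprinted sketch for $k>2$
facilities and $k+1$ agents. It puts two agents close together, one of them at
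$0$, and spreads the others far apart. It then lists $2^{k-1}$ optimal
placements and asserts, without proof, that the mechanism must choose among
them. We too use $k+1$ locations with one at an endpoint, but
\eqref{eq:squeeze} replaces both the two scales of distance and the list of
optima. We know of no other proof for several facilities.

Problems with $k+1$ agents were studied by \citet{escoffier}, and
\citet{ftpower} use them to prove lower bounds for the total distance. Moving an
agent onto a facility, as in Theorem~\ref{thm:geo}, is a standard step
\citep{pt,ftpower,zlc}. The fact behind Theorem~\ref{thm:mon}, that bounded
incomes are most unequal when concentrated at the two bounds, is classical
\citep{gastwirth}.

Additive guarantees have been considered for maximum envy with one facility
\citep{cai}, and for distance objectives on $[0,1]$ \citep{golomb}.
\citet{barak} compare the ex ante and ex post evaluation of randomized
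mechanisms for the maximum distance.

\section{Conclusions}

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|c|c|}\hline
Mechanisms & Problems & Objective & Ratio\\ \hline
all & interval, $n>k$ & $G_u$ & $\infty$\\
deterministic & geodesic, diameter $1$, $n>k$ & $G_u$ & $\infty$\\
all & interval, $n\ge k+2$, optimum $>0$ & $G_u$ & $\infty$\\
\MoN & interval, $k=1$ & $1-G_u$ & $\alpha_n$\\ \hline
\end{tabular}
\caption{Approximation ratios of strategy proof mechanisms
(Theorems~\ref{thm:main}--\ref{thm:mon}).}
\label{tab:summary}
\end{table}

Walsh's impossibility theorem follows, for all $n>k$ and with or without
randomization, from two bounds on a common distance that meet when the agents
are evenly spaced. Table~\ref{tab:summary} collects our results. We leave two
questions open. In which geodesic spaces does the impossibility hold for
randomized mechanisms? And since \MoN\ exceeds $6/5$ with five agents, does some
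other deterministic strategy proof mechanism for one facility approximate
$1-G_u$ within $6/5$ for every $n$?

\end{document}
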